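\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{An Index Threshold for Input Selection with Bounded Control Energy in Sparse Linear Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inputs of a networked system are usually selected to satisfy a rank condition for controllability, yet steering the system from them can take energy exponential in the number $n$ of states. In this paper, we determine up to which index a few additional inputs always close this gap in descriptor systems $F\dot x=Ax+Bu$. We consider solvable systems with boundedly many bounded entries per row and column, integer fixed parameters, and independent free parameters with bounded densities, each occurring in boundedly many equations. Energy counts both the state and the input. We first suppose that the index is at most one, or that the system is semi-explicit of index at most two. We prove that any controllable input set can be enlarged by $\varepsilon n$ inputs, chosen efficiently from the realized parameters, so that with high probability any two admissible unit states are joined in unit time with energy $\exp(O(\varepsilon^{-2}))$, independently of $n$. The exponent $2$ is optimal. We then show that both index limits are sharp. There are sparse systems with entries in $\{0,\pm1\}$, of index two or semi-explicit of index three, in which every input set within $\varepsilon_0n$ of the minimum size needs energy at least $\exp(n^{c})$, for absolute constants $\varepsilon_0,c>0$. The construction adapts gap amplification from the PCP theorem to real linear equations.
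\end{abstract}

\section{Introduction}
Power grids, circuits, flow networks and linked mechanisms are described by large sparse systems of differential and algebraic equations. Some coefficients in these equations are known exactly, such as the signs in a conservation law, while others are physical parameters. Such a system is controlled by applying inputs at some of its nodes, and each input has a cost.

The standard way to choose the inputs is to ask for a small set that makes the system controllable \cite{LSB,Olshevsky,Pequito}. Controllability is a rank condition, and it places no limit on the effort that control requires. With few inputs this effort can grow exponentially with the size of the network \cite{PZB}. Clark, Alomair, Bushnell and Poovendran \cite{Clark} therefore asked for a method that treats controllability and performance together, for descriptor systems with both fixed and free parameters. They proposed to maximize a submodular performance metric under matroid constraints that express controllability.

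That approach does not bound the energy of the maneuvers that controllability promises. The underlying question is how far apart the two requirements are. Is the number of inputs needed to control a sparse descriptor system with bounded energy close to the number needed to control it at all? We show that the answer is governed by the index of the system.

\subsection{Our Contributions}
We study solvable systems with $n$ states and boundedly many bounded entries in each row and column. Fixed parameters are integers. Free parameters, if there are any, are independent, have bounded densities, and each occur in boundedly many equations. An input may be placed on any equation. The energy of an input set is the worst-case value of $\int_0^1(\|x\|^2+\|u\|^2)\,dt$ needed to move between two states of norm at most one that are admissible for that set. The following table gives the best energy attainable with $\varepsilon n$ inputs more than the minimum for controllability, in the worst case over each class, for small fixed $\varepsilon$ and large $n$.

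\begin{center}
\begin{tabular}{l|ccc}
 & index $\le1$ & index $\le2$ & index $\le3$\\ \hline
semi-explicit & $\exp(\Theta(\varepsilon^{-2}))$ & $\exp(\Theta(\varepsilon^{-2}))$ & at least $\exp(n^c)$\\
general $F$ & $\exp(\Theta(\varepsilon^{-2}))$ & at least $\exp(n^c)$ & at least $\exp(n^c)$
\end{tabular}
\end{center}

We first prove the upper bounds (Theorem \ref{thm:main}). They hold with high probability over the free parameters, and always if there are none. The algorithm starts from any controllable input set and uses the realized parameter values. It needs no symmetry, stability or connectivity, and no decomposition of the network into small pieces. It also applies at any index if the initial set is impulse controllable as well. We then show that the exponent $2$ cannot be improved, even when $F=I$ (Theorem \ref{thm:exponent}).

We next prove that the result fails one index higher (Theorem \ref{thm:index}). There, a linear number of additional inputs, placed in the best possible way, may not even make the energy polynomial. The cause is a fact about matrices that may be of separate interest. There are sparse $\{0,\pm1\}$ matrices with $m$ rows that keep a nonzero singular value below $\exp(-m^{c})$ after any small constant fraction of the rows is deleted (Theorem \ref{thm:matrix}).

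\subsection{Related Work}
Matroid criteria for controllability of descriptor systems with fixed and free parameters are due to Murota \cite{Murota}. Input selection for descriptor systems was studied in \cite{Clark} and, for free parameters, in \cite{TS}. Minimizing the number of inputs is NP-hard for fixed matrices \cite{Olshevsky}. The optimization problem that arises in \cite{Clark}, submodular maximization over common bases of two matroids, was recently analyzed in \cite{CRSVZ}. These works do not estimate control energy, and our proofs do not use them.

For ordinary state-space systems, Pasqualetti, Zampieri and Bullo \cite{PZB} showed that stable symmetric networks need linearly many inputs for bounded energy. They obtained bounded energy for certain networks by dividing them into clusters and controlling every boundary node. On an expander, small clusters make a large fraction of the nodes boundary nodes. Chen et al.\ \cite{Chen} proposed, on numerical and heuristic grounds, to lower the energy by adding a few inputs to a minimum set. Theorem \ref{thm:main} proves a version of this idea. Approximation algorithms for energy-constrained selection appear in \cite{Tzoumas}, with guarantees relative to the unknown optimum. Han, Cheng and Zhang \cite{HCZ} recently determined how many unrestricted inputs give a prescribed controllability index, and showed that the problem is NP-hard when each input acts on one state.

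Three of our tools are borrowed. Counting small singular values through an integer determinant is an idea of L\"uck \cite{Luck}. The subset selection lemma comes from \cite{BSS,BDM,AB}. Our lower bound follows the three steps of Dinur's gap amplification \cite{Dinur} (see also \cite{RS}) and uses the linearity test of \cite{BLR}. Probabilistically checkable proofs over the integers were constructed in \cite{GR} to prove hardness of approximation. We need a different property, namely that a nearly exact real solution of all the equations survives each step, and so we give a full proof.

\subsection{Organization}
Section \ref{sec:model} contains the model and background. Section \ref{sec:upper} gives the selection algorithm and shows that its trade-off is optimal. Section \ref{sec:lower} treats higher index. Section \ref{sec:cases} describes special cases, and Section \ref{sec:conclusion} concludes. Two proofs are deferred to the appendix.

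\section{Model and Preliminaries}\label{sec:model}
This section defines the systems, the controllability conditions and the performance metric, and collects the background results. Norms are Euclidean or spectral. For an index set $J$, the matrix $E_J$ has the unit vectors $e_j$, $j\in J$, as its columns, and $y_J=E_J^Ty$.

\subsection{System Model}
For an input set $S\subseteq V=\{1,\dots,n\}$, we consider
\begin{equation}\label{eq:system}
F\dot x(t)=Ax(t)+E_Su(t),\qquad F,A\in\R^{n\times n},
\end{equation}
and write $P_S(z)=[\,zF-A,\ -E_S\,]$. The state trajectories of \eqref{eq:system} are the solutions of the equations outside $S$. They are therefore the same as in the model of \cite{Clark}, where the states in $S$ are prescribed directly. We make the following assumptions, with constants $\Delta,h\ge1$ and $\rho>0$.
\begin{itemize}
\item[(A1)] Each entry of $F$ and $A$ is an affine function, with integer coefficients, of free parameters $\theta_1,\dots,\theta_p$. These are independent random variables with densities at most $\rho$. The case $p=0$ is allowed.
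\item[(A2)] Each row and each column of $zF-A$ has at most $\Delta$ nonzero entries, and each parameter occurs in at most $\Delta$ rows. All entries of $F$ and $A$ lie in $[-h,h]$.
\item[(A3)] With probability one, the system is \emph{solvable}, that is, $\det(zF-A)\not\equiv0$.
\end{itemize}
By (A2), $\|F\|,\|A\|\le\Delta h$. We put $a=4\Delta h+2$.

A solvable system has a Weierstrass form $Q_1(zF-A)Q_2=\diag(zI-A_1,\,zN-I)$ with $Q_1,Q_2$ invertible and $N$ nilpotent. The \emph{index} is the least $\nu$ with $N^\nu=0$, and is zero if $F$ is invertible. For $\nu\ge1$, the polynomial part of $(zF-A)^{-1}$ has degree $\nu-1$. We let $D$ denote the set of nonzero rows of $F$. The system is \emph{semi-explicit} if these rows are linearly independent, as happens when $F$ is diagonal.

\subsection{Definitions of Controllability and Energy}
A \emph{trajectory} is a smooth solution $(x,u)$ of \eqref{eq:system} on $\R$. A state is \emph{admissible} for $S$ if it lies on a trajectory.

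\begin{definition}
The set $S$ is \emph{controllable} if $P_S(z)$ has rank $n$ for every $z\in\mathbb C$. The least size of a controllable set is denoted by $k_{\min}$.
\end{definition}

This is the notion used in \cite{Clark}. It holds exactly when any two admissible states can be joined by a trajectory \cite{YS}. Our metric is the cost of doing so.

\begin{definition}
The \emph{energy} of $S$ is
\[
\En(S)=\sup_{\xi_0,\xi_1}\ \inf\Big\{\int_0^1\big(\|x\|^2+\|u\|^2\big)\,dt:\ (x,u)\text{ a trajectory},\ x(0)=\xi_0,\ x(1)=\xi_1\Big\},
\]
where $\xi_0,\xi_1$ range over the admissible states of norm at most one, and $\inf\emptyset=\infty$.
\end{definition}

When $F=I$, the smallest eigenvalue of the controllability Gramian on $[0,1]$ is at least $1/\En(S)$. The index enters our upper bound only through the following condition.

\begin{definition}
The set $S$ satisfies the \emph{impulse condition} if for every $f\in\im E_D$ there are $x_0,x_1,u_0,u_1$ with
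\begin{equation}\label{eq:impulse}
Fx_0=0,\qquad Fx_1-Ax_0-E_Su_0=f,\qquad (Ax_1+E_Su_1)_{V\setminus D}=0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:index}
The impulse condition holds in each of the following cases.
\begin{itemize}
\item[(i)] $S$ is impulse controllable \cite{Cobb}, that is, $\im F+A\ker F+\im E_S=\R^n$. This is true of every $S$ if the index is at most one.
\item[(ii)] The system is semi-explicit of index at most two, and $S$ is arbitrary.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $f=Fx'-Ax_0-E_Su_0$ with $Fx_0=0$. Then write $Ax'=Fy+Ax''-E_Su_1$ with $Fx''=0$. The vector $x_1=x'-x''$ satisfies \eqref{eq:impulse}, since $Ax_1+E_Su_1=Fy$. If the index is at most one, the Weierstrass form gives $\im F+A\ker F=\R^n$.

(ii) Here $\im E_D=\im F$, so $Q_1f=(y,Ny')$ for some $y,y'$. Take $x_1=Q_2(y,0)$, $x_0=Q_2(0,-Ny')$ and $u_0=u_1=0$. Then $Fx_0=0$ because $N^2=0$, and $Fx_1-Ax_0=f$. Finally, $Ax_1=Q_1^{-1}(A_1y,0)\in\im F$.
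\end{proof}

\subsection{Subset Selection, Polynomials and Expanders}
We use the following case of the dual set sparsification lemma of \cite{BDM}; see also \cite{AB}. If $U\subseteq\R^J$ is a subspace and $r$ is an integer with $0<\dim U<r\le|J|$, then a deterministic polynomial-time algorithm finds $J'\subseteq J$ with $|J'|\le r$ and
\[
\|y_{J'}\|\ \ge\ \frac{1-\sqrt{\dim U/r}}{1+\sqrt{|J|/r}}\ \|y\|\qquad\text{for all }y\in U .
\]
Taking $r=\lfloor k\rfloor$ gives the next lemma. In the remaining cases $U=\{0\}$ and $k\ge|J|$, take $J'=\emptyset$ and $J'=J$, respectively.

\begin{lemma}\label{lem:subset}
Let $|J|\le N$ and $0<k\le N$, and let $U\subseteq\R^J$ have dimension at most $k/4$. Then one can find $J'\subseteq J$ with $|J'|\le k$ and $\|y_{J'}\|\ge\frac16\sqrt{k/N}\,\|y\|$ for all $y\in U$.
\end{lemma}

A nonzero integer has absolute value at least one. The next lemma is the analogue for free parameters, and is proved in the appendix. Put $\kappa=\max\{1,\sqrt{8\rho}\}$ and $b=(e\kappa)^2$.

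\begin{lemma}\label{lem:poly}
Let $g\in\mathbb Z[\theta_1,\dots,\theta_p]$ be nonzero, with total degree at most $N$ and degree at most $r$ in each variable, where $r\ge1$. Then $\Pr(|g(\theta)|<b^{-N})\le e^{-N/r}$.
\end{lemma}

Finally, there is an absolute constant $d\ge4$ such that every finite nonempty set carries a $d$-regular undirected multigraph, loops allowed, whose random walk matrix has norm at most $1/2$ on vectors with zero sum \cite[Ch.~21]{AroraBarak}. We call it an \emph{expander} and regard it as having $d$ arcs leaving and $d$ arcs entering each vertex.

\begin{lemma}\label{lem:cloud}
Label the vertices of an expander arbitrarily and fix a most frequent label. The number of vertices with another label is at most the number of arcs whose ends have different labels.
\end{lemma}

\begin{proof}
Every other label class $X$ contains at most half of the vertices. Hence at least $d\cdot\frac12\cdot\frac12|X|\ge|X|$ arcs leave it.
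\end{proof}

\section{Problem Formulation -- Input Selection for Bounded Energy}\label{sec:upper}
Given a controllable set $S$ and $\varepsilon\in(0,1]$, we seek $T\supseteq S$ with $|T|\le|S|+\varepsilon n$ and $\En(T)$ small. We first add inputs so that controllability has a certificate of bounded degree. We then add inputs so that this certificate and the solution of \eqref{eq:impulse} have bounded norm. Finally, we build trajectories from the two. In Lemmas \ref{lem:degree}--\ref{lem:energy} the parameter values are fixed.

\subsection{Mapping Controllability to an Identity of Bounded Degree}
By the Smith form, $S$ is controllable if and only if $P_S(z)Y(z)=I$ for some polynomial matrix $Y$. The degree of $Y$ may have to be of order $n$. Let $M_L(S)$ be the matrix of the map $w(z)\mapsto P_S(z)w(z)$ from polynomial vectors of degree at most $L$ to those of degree at most $L+1$. It has $n(L+2)$ rows and norm at most $a$. Its left kernel $\mathcal Y_L(S)$ consists of the sequences $y(0),\dots,y(L+1)\in\R^n$ with
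\begin{equation}\label{eq:dual}
F^Ty(t+1)=A^Ty(t),\qquad y(t)_S=0
\end{equation}
for $0\le t\le L$. Solvability makes multiplication by $zF-A$ injective, so $\dim\mathcal Y_L(S)\le n$.

\begin{lemma}\label{lem:degree}
Let $S$ be controllable, $\ell\ge1$ an integer, and $L=(\Delta+1)\ell$. Start from $S'=S$. While some $i$ has the property that the functionals $y_i(0),\dots,y_i(\ell)$ are linearly independent on $\mathcal Y_\ell(S')$, add the least such $i$ to $S'$. Then at most $n/(\ell+1)$ indices are added, and $P_{S'}$ has a polynomial right inverse of degree at most $L$.
\end{lemma}

\begin{proof}
Each addition lowers $\dim\mathcal Y_\ell(S')$ by $\ell+1$, which gives the count. Let $\sigma$ denote the shift of sequences. At termination, each $i$ has a monic polynomial $g_i$ of degree at most $\ell$ such that $(g_i(\sigma)y_i)(0)=0$ for all $y\in\mathcal Y_\ell(S')$. For $i\in S'$ we take $g_i=1$.

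Let $y\in\mathcal Y_L(S')$. Its shifts by $0,\dots,L-\ell$ restrict to elements of $\mathcal Y_\ell(S')$, so $(g_i(\sigma)y_i)(t)=0$ for $0\le t\le L-\ell$. Let $\tilde y_i$ be the infinite solution of $g_i(\sigma)\tilde y_i=0$ whose first $\deg g_i$ terms are those of $y_i$. Then $\tilde y(t)=y(t)$ for $t\le L-\ell=\Delta\ell$, and $\tilde y_i=0$ for $i\in S'$.

For a column $j$, consider the sequence
\[
r_j(t)=\sum_i\big(F_{ij}\tilde y_i(t+1)-A_{ij}\tilde y_i(t)\big).
\]
At most $\Delta$ indices $i$ contribute. The product of their polynomials $g_i$ is monic, has degree at most $\Delta\ell$, and annihilates $r_j$. Since $r_j(t)=0$ for $0\le t<\Delta\ell$, the sequence $r_j$ vanishes identically. Thus $\tilde y$ satisfies \eqref{eq:dual} for all $t\ge0$.

It follows that the functional $\sum_tf_tz^t\mapsto\sum_t\tilde y(t)^Tf_t$ vanishes on $P_S(z)w(z)$ for every polynomial vector $w$. By controllability every constant vector has this form, so $y(0)=\tilde y(0)=0$. Hence the constant vectors are orthogonal to $\mathcal Y_L(S')$ and lie in $\im M_L(S')$.
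\end{proof}

\subsection{Input Selection for Bounded Coefficients}
The next lemma turns solvability of a linear system into solvability with a norm bound, at the price of a few unit columns. The matrix need not have full rank, which is essential when algebraic equations are present.

\begin{lemma}\label{lem:repair}
Let $M$ have at most $N$ rows and norm at most $a$, and let the product of its nonzero singular values be at least $b^{-N}$. Let $\im E_J\subseteq\im M$ and $0<k\le N$. Then one can find $J'\subseteq J$ with $|J'|\le k$ such that
\[
[\,M,\ E_{J'}\,]\,\Xi=E_J\qquad\text{for some $\Xi$ with}\quad\|\Xi\|\le18(ab)^{5N/k}.
\]
\end{lemma}

\begin{proof}
Let $U_1$ be spanned by the left singular vectors of the $\lfloor k/4\rfloor$ smallest nonzero singular values, or of all of them if there are fewer. Let $U_2$ be spanned by those of the other nonzero singular values. Each of the latter values $s$ satisfies $s^{\lfloor k/4\rfloor+1}a^N\ge b^{-N}$, so $s\ge\tau:=(ab)^{-4N/k}$. Apply Lemma \ref{lem:subset} to $E_J^TU_1$ to obtain $J'$, and put $\gamma=\frac16\sqrt{k/N}$ and $M'=[M,E_{J'}]$.

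Write any vector as $y=y^0+y^1+y^2$ with $M^Ty^0=0$, $y^1\in U_1$ and $y^2\in U_2$. Then $y^0_J=0$ and $\|y^2\|\le\|M^Ty\|/\tau$. Therefore
\[
\|y_J\|\le\gamma^{-1}\|y^1_{J'}\|+\|y^2\|\le\gamma^{-1}\big(\|y_{J'}\|+2\|y^2\|\big)\le\frac3{\gamma\tau}\|M'^Ty\| .
\]
So $M'^Ty\mapsto y_J$ is a well-defined linear map of norm at most $3/(\gamma\tau)\le18(ab)^{5N/k}$. Extend it by zero on the orthogonal complement of its domain, and let $\Xi$ be its transpose.
\end{proof}

\subsection{Construction of Trajectories}
A polynomial right inverse differentiates its argument. It cannot be used alone, because we have no bound on the derivatives of a trajectory through a given admissible state. The impulse condition supplies the missing smoothing.

\begin{lemma}\label{lem:energy}
Let $L\ge1$ and $\Gamma_1,\Gamma_2\ge1$. Suppose that $P_T(z)\sum_{j=0}^LY_jz^j=I$ with $\|Y_j\|\le\Gamma_2$. Suppose also that matrices $W_i=\binom{X_i}{U_i}$, $i=0,1$, of norm at most $\Gamma_1$ satisfy
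\begin{equation}\label{eq:W}
FX_0=0,\qquad FX_1-AX_0-E_TU_0=E_D,\qquad E_{V\setminus D}^T(AX_1+E_TU_1)=0 .
\end{equation}
Then $\En(T)^{1/2}\le C_0\,aL\Gamma_2(8aL\Gamma_1)^L$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
We first construct a fundamental solution that is a measure of short support. Let $\partial=d/dt$, let $\delta$ be the Dirac mass at zero, and let $|\cdot|$ be the total variation of a matrix-valued measure with respect to the spectral norm. On $[0,1/(4L)]$ define $\omega(t)=4L$ and $\iota(t)=1-4Lt$, and let both vanish elsewhere. Then $\iota'=\delta-\omega$, and \eqref{eq:W} gives
\[
P_T(\partial)(W_0\delta+W_1\iota)=E_D(I\delta-H),\qquad H=E_D^T\big(FX_1\,\omega+(AX_1+E_TU_1)\,\iota\big).
\]
Both $|H|$ and $|H'|$ are at most $\Lambda=8aL\Gamma_1$. With $*$ denoting convolution, put
\[
\Psi=(W_0\delta+W_1\iota)*\sum_{j=0}^{L-1}H^{*j}+\sum_{j=0}^LY_jE_D\,\partial^j(H^{*L}).
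\]
Then $P_T(\partial)\Psi=E_D(I\delta-H^{*L})+E_DH^{*L}=E_D\delta$. Since $\partial^j(H^{*L})=(H')^{*j}*H^{*(L-j)}$, the distribution $\Psi$ is a measure supported in $[0,1/4]$, and $|\Psi|\le(L+2)\Gamma_2\Lambda^L$.

Now let $w^0=(x^0,u^0)$ be a trajectory with $x^0(0)=\xi_0$ and $\|\xi_0\|\le1$. Let $\bar u$ be $u^0(0)$ with its entries in $D$ set to zero, and put $\bar w=(\xi_0,\bar u)$ and $g=A\xi_0+E_T\bar u$. The equations outside $D$ show that $g\in\im E_D$ and $\|\bar u\|,\|g\|\le\|A\|$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For $0<\eta<1$, let
\[
w_\eta(t)=\chi(t)\bar w+\chi(t/\eta)\big(w^0(t)-\bar w\big).
\]
This function equals $w^0$ for $t\le\eta/4$ and vanishes for $t\ge1/2$. Its residual is
\[
P_T(\partial)w_\eta=\chi'(t)F\xi_0-\chi(t)g+\chi(t/\eta)g+\eta^{-1}\chi'(t/\eta)F\big(x^0(t)-\xi_0\big)=E_Df(t),
\]
where $f$ is smooth and supported in $[\eta/4,1/2]$. For $t\ge0$, the terms containing $\eta$ in the last two displays are bounded uniformly in $\eta$ and vanish beyond $\eta/2$. Hence, for small enough $\eta$, both $w_\eta$ and $f$ have norm $O(a)$ in $L^2(0,1)$, with an absolute implied constant.

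The function $w_\eta-\Psi*f$ is a trajectory. It has state $\xi_0$ at time $0$ and vanishes for $t\ge3/4$. By Young's inequality, its norm in $L^2(0,1)$ is $O(a(1+|\Psi|))$. Reversing time replaces $A$ by $-A$, and the hypotheses then hold with the same bounds after changes of sign in $W_i$ and $Y_j$. So there is also a trajectory from $0$ to any admissible $\xi_1$ of norm at most one, with the same bound. The sum of the two trajectories joins $\xi_0$ to $\xi_1$.
\end{proof}

\subsection{The Input Selection Algorithm}
Let $M_\infty(S)$ be the matrix that maps $(x_0,u_0,x_1,u_1)$ to the three left-hand sides of \eqref{eq:impulse}. It has at most $3n$ rows and norm at most $a$.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} $F$, $A$, $S$, $\varepsilon$. Put $\ell=\lceil3/\varepsilon\rceil$, $L=(\Delta+1)\ell$ and $k=\varepsilon n/3$.
\begin{enumerate}
\item Compute $S'$ as in Lemma \ref{lem:degree}.
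\item Apply Lemma \ref{lem:repair} to $M_\infty(S)$ with $N=3n$, where $J$ consists of the rows $D$ of the middle equation in \eqref{eq:impulse}. Let $J_1\subseteq D$ be the result.
\item Apply Lemma \ref{lem:repair} to $M_L(S')$ with $N=n(L+2)$, where $J$ consists of the $n$ rows of the constant coefficient. Let $J_2\subseteq V$ be the result.
\item Return $T=S'\cup J_1\cup J_2$.
\end{enumerate}
The algorithm consists of rank tests, singular value decompositions and two calls of the subset selection algorithm. The number and size of these are polynomial in $n$ and $1/\varepsilon$.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}, and let $S$ be controllable with probability one. Suppose that, with probability one, the index is at most one, or the system is semi-explicit of index at most two, or more generally $S$ satisfies the impulse condition. Let $\varepsilon\in(0,1]$. Then, with probability at least $1-2e^{-n/\Delta}$, Algorithm 1 returns $T\supseteq S$ with
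\[
|T|\le|S|+\varepsilon n\qquad\text{and}\qquad\En(T)\le\exp(C\varepsilon^{-2}),
\]
where $C$ depends only on $\Delta$, $h$ and $\rho$. If there are no free parameters, the conclusion always holds.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:index}, the impulse condition holds in every case. Each of the first three steps adds at most $\varepsilon n/3$ inputs.

With probability one, no nonzero integer polynomial vanishes at $\theta$. Every matrix with entries in $\mathbb Z[\theta]$ then has its generic rank. Step 1 consists of rank tests on such matrices, so $S'$ does not depend on $\theta$. For each of $M_\infty(S)$ and $M_L(S')$, fix a minor that is a nonzero polynomial and whose order is the generic rank. It has total degree at most $N$. It has degree at most $\Delta N/n$ in each parameter, since that parameter occurs in at most so many rows. The product of the nonzero singular values is at least the absolute value of this minor. By Lemma \ref{lem:poly}, both products are at least $b^{-N}$, except with probability $2e^{-n/\Delta}$. Without free parameters the minors are nonzero integers, and there is no exception.

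The inclusion $\im E_J\subseteq\im M$ holds in Step 2 by the impulse condition, and in Step 3 by Lemma \ref{lem:degree}. In both steps, the columns of $E_{J'}$ are, up to sign, columns contributed by the new inputs. Lemma \ref{lem:repair} therefore gives the hypotheses of Lemma \ref{lem:energy} with
\[
\Gamma_1=18(ab)^{45/\varepsilon},\qquad\Gamma_2=18(ab)^{15(L+2)/\varepsilon}.
\]
Since $L=O(1/\varepsilon)$, both $\log\Gamma_2$ and $L\log(8aL\Gamma_1)$ are $O(\varepsilon^{-2})$.
\end{proof}

Let $k(E)$ be the least size of an input set with energy at most $E$.

\begin{corollary}\label{cor:count}
Assume {\rm(A1)--(A3)}. Suppose that, with probability one, the index is at most one or the system is semi-explicit of index at most two. For each $E\ge e^C$, with probability at least $1-2e^{-n/\Delta}$,
\[
k_{\min}\le k(E)\le k_{\min}+n\sqrt{C/\log E}.
\]
\end{corollary}

\begin{proof}
A set of finite energy is controllable. The existence of a right inverse of given degree is a rank condition, so the controllable sets are the same for almost all $\theta$. Apply Theorem \ref{thm:main} to a smallest one, with $\varepsilon=\sqrt{C/\log E}$.
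\end{proof}

\subsection{Optimality of the Input-Energy Trade-Off}
With $\varepsilon n$ additional inputs, each input is responsible for about $1/\varepsilon$ states, and one might expect energy $\exp(O(1/\varepsilon))$. The following theorem shows that the square is needed.

\begin{theorem}\label{thm:exponent}
For every $0<\varepsilon\le1/100$ there are arbitrarily large systems with $F=I$ that satisfy {\rm(A1)--(A3)} with $\Delta=3$, $h=5$, $\rho=1$, and in which every $T$ with $|T|\le k_{\min}+\varepsilon n$ has $\En(T)\ge\exp(\varepsilon^{-2}/30)$. The nonzero entries of $A$ can be taken to be all fixed or all free.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor1/(5\varepsilon)\rfloor\ge20$. The system consists of disjoint copies of the following block, with states $p_0,\dots,p_\ell$, $q_1,\dots,q_\ell$ and $r\in\R^{2\ell}$:
\[
\dot p_0=0,\qquad\dot p_j=\alpha_jq_j+\beta_jp_{j-1},\qquad\dot q_j=\gamma_jp_j,\qquad\dot r=Rr+\beta_{\ell+1}p_\ell\,e_1 .
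\]
The numbers $\alpha_j,\beta_j,\gamma_j$ lie in $[1,2]$. The matrix $R$ is tridiagonal with zero diagonal, and $R_{i,i+1},R_{i+1,i}$ lie in $[1,2]$ for odd $i$ and in $[4,5]$ for even $i$. The proof applies to all such values, so they may be integers or independent and uniform. The matrix $R$ is nonsingular because its order is even.

Write $p_{\ell+1}$ for the state $r_1$. A left eigenvector $y$ of the block, with eigenvalue $\lambda$, satisfies
\begin{equation}\label{eq:eig}
\lambda y_{p_0}=\beta_1y_{p_1},\quad\lambda y_{p_j}=\gamma_jy_{q_j}+\beta_{j+1}y_{p_{j+1}},\quad\lambda y_{q_j}=\alpha_jy_{p_j},\quad\lambda y_r=R^Ty_r .
\end{equation}
Suppose $y_{p_0}=0$. If $\lambda\ne0$, then $y_{p_1},y_{q_1},y_{p_2},\dots,y_{r_1},y_{r_2},\dots$ vanish in turn. If $\lambda=0$, then $y_r$, all $y_{p_j}$ and all $y_{q_j}$ vanish, in this order. So one input at $p_0$ controls the block. That input is also necessary, both for controllability and for finite energy. Thus $k_{\min}=n/(4\ell+1)>\varepsilon n$. If $\En(T)<\infty$ and $|T|\le k_{\min}+\varepsilon n$, some block therefore has $p_0$ as its only input.

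In that block, $R$ is similar to the symmetric tridiagonal matrix $\tilde R$ with off-diagonal entries $t_i=(R_{i,i+1}R_{i+1,i})^{1/2}$. Put $v_1=1$, $v_{2i}=0$ and $v_{2i+1}=-(t_{2i-1}/t_{2i})v_{2i-1}$. Only the last entry of $\tilde Rv$ is nonzero, and its absolute value is at most $2^{2-\ell}$. So $R$ has a real eigenvalue with $0<|\lambda|\le2^{2-\ell}$. Extend a real left eigenvector of $R$ to a solution $y$ of \eqref{eq:eig}, scaled to have norm one. Then
\[
|y_{p_j}|=\frac{|\lambda|\beta_{j+1}}{\alpha_j\gamma_j-\lambda^2}|y_{p_{j+1}}|\le4|\lambda||y_{p_{j+1}}|,\qquad\text{so}\qquad|y_{p_0}|\le8(4|\lambda|)^{\ell-1}\le8\cdot2^{-(\ell-1)(\ell-4)}.
\]
The function $\phi=y^Tx$ satisfies $\dot\phi=\lambda\phi+y_{p_0}u_{p_0}$. Steering from $0$ to $y$ thus requires $1\le e^{1/2}|y_{p_0}|\,\|u\|_{L^2(0,1)}$. Hence $\En(T)\ge2^{2\ell^2-10\ell}\ge\exp(\varepsilon^{-2}/30)$, where we used $\ell\ge20$ and $\ell\ge0.19/\varepsilon$.
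\end{proof}

\begin{remark}
The other restrictions in Theorem \ref{thm:main} are explained by the block $\dot s=u$, $\dot x_i=\theta_ix_i+s$ for $i=1,2$. The difference $\phi=x_1-x_2$ satisfies $\dot\phi=\theta_1\phi+(\theta_1-\theta_2)x_2$. So the energy is at least $e^{-2h}(\theta_1-\theta_2)^{-2}$ unless $x_1$ or $x_2$ has an input. Many copies with nearly equal $\theta_1,\theta_2$ show that arbitrary real fixed entries cannot be allowed. Many copies with independent uniform $\theta_i$ show that the added inputs must depend on the realized values. One state $s$ feeding $n-1$ states $x_i$ shows that the columns must be sparse.
\end{remark}

\section{Input Selection in Systems of Higher Index}\label{sec:lower}
In this section, we show that neither index bound in Theorem \ref{thm:main} can be raised. Lemmas \ref{lem:degree} and \ref{lem:repair} give a bounded polynomial right inverse at every index, so the obstruction must come from the algebraic constraints. It must also survive every placement of the additional inputs. This excludes examples made of long chains, which a few inputs would cut.

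\subsection{Sparse Matrices that Remain Ill-Conditioned}
A \emph{short system} $\Phi$ is a nonempty list of $|\Phi|$ equations in real unknowns, each of the form
\[
c_1x_{j_1}+c_2x_{j_2}+c_3x_{j_3}+c_4x_{j_4}=c_5,\qquad c_1,\dots,c_4\in\{0,\pm1\},\quad c_5\in\{0,1\}.
\]
Equations may be repeated, and the unknowns in the four \emph{slots} of an equation need not be distinct. Let $\gap(\Phi)$ be the least fraction of equations violated by a real assignment. Let $\err(\Phi)$ be the least $\eta$ for which some real assignment satisfies every equation to within $\eta$. We want a large gap together with a tiny error.

\begin{lemma}\label{lem:amplify}
There are absolute constants $C_1>1$ and $\gamma_0\in(0,1)$ such that for every short system $\Phi$ there is a short system $\Phi'$ with
\[
|\Phi|\le|\Phi'|\le C_1|\Phi|,\qquad\err(\Phi')\le C_1\err(\Phi),\qquad\gap(\Phi')\ge\min\{2\gap(\Phi),\gamma_0\}.
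\]
\end{lemma}

The proof is in the appendix. For a matrix $G$, let $G_I$ denote the submatrix formed by the rows in $I$.

\begin{theorem}\label{thm:matrix}
There are absolute constants $\varepsilon_1,c'>0$ and, for infinitely many $m$, a $\{0,\pm1\}$ matrix $G$ with $m$ rows, at most $m$ columns, and at most $2d+1$ nonzero entries per row and column, with the following property. For every set $I$ of at least $(1-\varepsilon_1)m$ rows, $G_I$ has a singular value in $(0,\exp(-m^{c'})]$.
\end{theorem}

\begin{proof}
For a large integer $k$, start from the short system
\[
x_0=1,\qquad x_j+x_j-x_{j-1}=0\quad(1\le j\le k),\qquad x_k=0 .
\]
It is inconsistent, so its gap is at least $1/(k+2)$. Its error is at most $2^{-k}$. Applying Lemma \ref{lem:amplify} $\lceil\log_2(k+2)\rceil$ times gives a short system $\Phi$ with $\mu$ equations, where
\[
k\le\mu\le k^{O(1)},\qquad\gap(\Phi)\ge\gamma_0,\qquad\err(\Phi)\le k^{O(1)}2^{-k}.
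\]
Replace each right-hand side $c_5$ by $c_5s$, where $s$ is a new unknown occupying a fifth slot in every equation.

The matrix $G$ has one column for each of the $5\mu$ slots. It has one row for each homogeneous equation, written in that equation's own slots. For each unknown, including $s$, place an expander on the slots that it occupies, and for each arc add a row giving the difference of the two ends. Then $m=(5d+1)\mu$, and $G$ has the stated sparsity. Put $\varepsilon_1=\gamma_0/(10d+2)$, so that $I$ omits fewer than $\gamma_0\mu$ rows.

Let $G_Iy=0$. Give each unknown a most frequent value of $y$ on its slots. This assignment violates a homogeneous equation only if the row of that equation is omitted or one of its slots carries a different value. By Lemma \ref{lem:cloud}, the number of such slots is at most the number of omitted arc rows. So fewer than $\gamma_0\mu$ equations are violated. If the value of $s$ were nonzero, dividing by it would contradict $\gap(\Phi)\ge\gamma_0$. Hence every $y\in\ker G_I$ vanishes on some slot of $s$.

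Now fill the slots with an assignment attaining $\err(\Phi)$ and with $s=1$, and call the resulting vector $\hat y$. Its distance from $\ker G_I$ is at least one, while $\|G_I\hat y\|\le\sqrt\mu\,\err(\Phi)$. So $G_I$ has a nonzero singular value that is at most $k^{O(1)}2^{-k}$. Since $m\le k^{O(1)}$, the theorem follows.
\end{proof}

\subsection{A Lower Bound on the Energy}

\begin{theorem}\label{thm:index}
There are absolute constants $\varepsilon_0,c>0$ and $\Delta$ with the following property. For infinitely many $n$, there is a solvable semi-explicit system of index three, with entries in $\{0,\pm1\}$ and at most $\Delta$ nonzero entries in each row and column of $zF-A$, in which
\[
|T|\le k_{\min}+\varepsilon_0n\qquad\text{implies}\qquad\En(T)\ge\exp(n^c).
\]
The same holds with index two if the system is not required to be semi-explicit.
\end{theorem}

\begin{proof}
Take $G\in\R^{m\times m'}$ from Theorem \ref{thm:matrix}. With states $p\in\R^{m'}$ and $q,v,w\in\R^m$, consider
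\begin{equation}\label{eq:three}
\dot p=0,\qquad\dot q=v,\qquad\dot v=w,\qquad0=Gp-q .
\end{equation}
Here $F=\diag(I,I,I,0)$ and $n\le4m$. The equation $(zF-A)x=(f_1,f_2,f_3,f_4)$ has the unique solution
\[
p=f_1/z,\qquad q=Gp+f_4,\qquad v=zq-f_2,\qquad w=zv-f_3 .
\]
So the system is solvable and has index three. The last three blocks of rows of $zF-A$ are independent for every $z$, and the first block vanishes at $z=0$. Hence a set is controllable exactly when it contains the whole first block, and $k_{\min}=m'$.

Let $\varepsilon_0=\varepsilon_1/4$ and $|T|\le m'+\varepsilon_0n$. We may assume that $T$ contains the first block, since otherwise $\En(T)=\infty$. Let $I$ be the set of $i$ for which neither $\dot q_i=v_i$ nor $0=(Gp-q)_i$ receives an input. Then $|I|\ge(1-\varepsilon_1)m$. By Theorem \ref{thm:matrix}, there are unit vectors $\alpha,\beta$ and a number $0<\sigma\le\exp(-m^{c'})$ with $G_I\beta=\sigma\alpha$ and $G_I^T\alpha=\sigma\beta$.

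Let $\xi$ be the unit state with $v_I=\alpha$ and all other entries zero. To see that it is admissible, take
\[
p(t)=t\beta/\sigma,\qquad q_I(t)=t\alpha,\qquad v_I(t)=\alpha,\qquad w(t)=0 .
\]
For $i\notin I$, take $v_i=0$. Take $q_i=0$ if the $i$th algebraic equation has an input, and $q_i=(Gp)_i$ otherwise. Every equation without an input is then satisfied, and $x(0)=\xi$.

Consider any trajectory from $\xi$ to $0$, and let $E$ be its cost on $[0,1]$. Along it, $v_I=\dot q_I=G_I\dot p$. So $\phi=\alpha^Tv_I$ satisfies
\[
|\phi|=\sigma|\beta^T\dot p|\le\sigma\|u\|,\qquad|\dot\phi|\le\|w\|+\|u\|,\qquad\phi(0)=1,\qquad\phi(1)=0 .
\]
Therefore $1=-2\int_0^1\phi\dot\phi\,dt\le2\sqrt2\,\sigma E$. This gives $\En(T)\ge\frac13\exp(m^{c'})\ge\exp(n^{c})$ for $c=c'/2$ and large $n$.

For the last statement, eliminate $q$ and use
\[
\dot p=0,\qquad G\dot p=v,\qquad\dot v=w .
\]
Now $(zF-A)x=f$ gives $p=f_1/z$, $v=Gf_1-f_2$ and $w=zv-f_3$, so the index is two. Again the controllable sets are those containing the first block. Let $I$ be the set of rows of the second block without an input. The same $p$, $v$ and $w$ show that $\xi$ is admissible, and $v_I=G_I\dot p$ on every trajectory. The estimate is unchanged.
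\end{proof}

\section{Special Cases of Our Approach}\label{sec:cases}
We describe three classes to which Theorem \ref{thm:main} applies. Assumptions (A1)--(A3) remain in force, and conclusions hold with the probability stated in the theorem.

\subsection{Linear Consensus Dynamics}
Let $F=I$ and let $-A$ be the Laplacian of a connected undirected graph of bounded degree with free edge weights. Each weight occurs in two rows. A single input is controllable for almost all weights \cite{MZC}. Hence at most $1+\varepsilon n$ inputs make the smallest Gramian eigenvalue at least $\exp(-C\varepsilon^{-2})$. This includes expanders.

\subsection{Dissipative Networks with Algebraic Constraints}
A solvable pencil with $F=F^T\succeq0$ and $A+A^T\preceq0$ has index at most two \cite{MMW}. If $F$ is also diagonal, the system is semi-explicit and Corollary \ref{cor:count} applies. Examples are RLC networks with grounded capacitors and uncoupled inductors, and linear flow networks with incompressibility constraints. In contrast, \eqref{eq:three} describes unit masses with positions $q$ and constraint forces $w$, tied by a linear linkage to velocity-controlled leaders $p$. Constraints on positions are thus enough to cross the threshold.

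\subsection{Networks of Free Parameters}
If $F=I$ and all nonzero entries of $A$ are free, then a controllable set of size $k_{\min}$ can be found in polynomial time by matching methods \cite{Pequito}. Combined with Algorithm 1, this gives, for each $E\ge e^C$, an input set of energy at most $E$ whose size exceeds the optimum $k(E)$ by at most $n\sqrt{C/\log E}$. In particular, $O(n/\sqrt{\log n})$ inputs beyond the structural minimum give energy polynomial in $n$.

\section{Conclusions}\label{sec:conclusion}
We compared the number of inputs needed for controllability with the number needed for bounded energy, in sparse descriptor systems with bounded integer and random parameters. Up to index one, and up to index two in semi-explicit form, $\varepsilon n$ additional inputs give energy $\exp(O(\varepsilon^{-2}))$ with high probability, and this trade-off is optimal. One index higher, there are systems in which $\varepsilon_0n$ additional inputs leave the energy above $\exp(n^c)$. For selection methods based on rank conditions, such as that of \cite{Clark}, a sufficient remedy is to require impulse controllability too. This is one more matroid constraint, since it asks the vectors $e_i$, $i\in S$, to span $\R^n/(\im F+A\ker F)$.

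We have not determined the best value of $c$. Our higher-index examples also rely on fixed entries, and we do not know whether such examples exist when every nonzero entry is free.

\section{Appendix}
This appendix contains the proofs of Lemmas \ref{lem:poly} and \ref{lem:amplify}.

\begin{proof}[Proof of Lemma \ref{lem:poly}]
The density bound gives $\mathbf E|\theta_j-\zeta|^{-1/2}\le\kappa$ for every $\zeta\in\mathbb C$. We show by induction on the number of variables that
\[
\mathbf E|g(\theta)|^{-1/(2r)}\le\kappa^{N/r}.
\]
This is clear for a nonzero integer. Otherwise, let $g$ have degree $s\le r$ in $\theta_1$, with leading coefficient $g_1$. Then $g_1$ is a nonzero integer polynomial in the other variables, of total degree at most $N-s$. For almost all values of those variables, $g=g_1\prod_{i=1}^s(\theta_1-\zeta_i)$. By H\"older's inequality, the expectation of $\prod_i|\theta_1-\zeta_i|^{-1/(2r)}$ over $\theta_1$ is at most $\kappa^{s/r}$. The inductive hypothesis for $g_1$ proves the claim. Markov's inequality now gives $\Pr(|g|<b^{-N})\le\kappa^{N/r}(e\kappa)^{-N/r}=e^{-N/r}$.
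\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amplify}]
Put $\mu=|\Phi|$, $\gamma=\gap(\Phi)$ and $d_1=5d+1$. We may assume $\gamma>0$. Since the unknowns are real, no constant below may depend on the number of possible labels.

\emph{Step 1: a constraint graph.} The vertices are the equations of $\Phi$. A \emph{label} of a vertex is a vector in $\R^4$ that gives values to its slots. Each arc constrains a label of its tail and a label of its head, and there are three kinds of arcs.
\begin{itemize}
\item[(a)] For each unknown, place an expander on its slots. Each of its arcs gives an arc between the corresponding equations, requiring the two slots to have equal values.
\item[(b)] Each vertex has one loop, requiring the two labels to be equal and to satisfy the equation.
\item[(c)] An expander on all the vertices is added, with no constraints.
\end{itemize}
The graph is undirected and $d_1$-regular. Its random walk matrix $W$ has norm at most $\lambda=1-d/(2d_1)$ on vectors with zero sum.

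Let $\alpha,\beta$ be two labelings, and suppose that $(\alpha(u),\beta(v))$ violates the constraint on exactly $k$ arcs $(u,v)$. At most $k$ vertices have a violated loop of kind (b). An arc of kind (a) violated by $(\alpha,\alpha)$ is either violated by $(\alpha,\beta)$ or ends at such a vertex. So there are at most $(4d+1)k$ of these arcs. Give each unknown a most frequent $\alpha$-value of its slots. By Lemma \ref{lem:cloud}, this assignment violates at most $k+(4d+1)k\le d_1k$ equations. Hence $d_1k\ge\gamma\mu$, and
\begin{equation}\label{eq:game}
\text{every pair of labelings violates a fraction at least $\gamma/d_1^2$ of the arcs.}
\end{equation}

\emph{Step 2: walks.} Let $t$ be a positive integer, to be chosen below. A \emph{view} $X_v\in\R^K$ at a vertex $v$ consists of a label for each vertex within distance $t$ of $v$, and one further coordinate $s_v$. We pad the views so that $K$ depends only on $t$. A walk of $t$ arcs through $v_0,\dots,v_t$ \emph{passes} if $X_{v_0}$ and $X_{v_t}$ give the same label to every $v_i$, these labels satisfy the constraints on all arcs of the walk, and $s_{v_0}=1$. Write constant terms as multiples of $s_{v_0}$. Passing is then a list of linear equations in $(X_{v_0},X_{v_t})$ with coefficients in $\{0,\pm1\}$, all homogeneous except $s_{v_0}=1$. We pad the list with trivial equations to a length $K'$ that depends only on $t$.

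We claim that, for any views, a uniformly random walk fails with probability
\begin{equation}\label{eq:walk}
\pi\ge c_0\min\{t\gamma,1\},
\end{equation}
where $c_0\in(0,1)$ is an absolute constant, independent of $t$.

Fix $i\in\{1,\dots,t\}$ and condition on the $i$th arc being a given arc $(u,v)$. Then $v_0$ and $v_t$ are independent, the law of $v_0$ depends only on $u$, and the law of $v_t$ depends only on $v$. Let $\alpha_i(u)$ be a most likely label given to $u$ by $X_{v_0}$, and $\beta_i(v)$ a most likely label given to $v$ by $X_{v_t}$. Suppose that the conditional probability of failure is below $1/4$. The two independent labels given to $u$ then agree with probability above $3/4$, so $\alpha_i(u)$ has probability above $3/4$. The same holds for $\beta_i(v)$. With positive probability both occur and the walk passes. Hence $(\alpha_i(u),\beta_i(v))$ satisfies the constraint of the arc.

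By \eqref{eq:game}, there is therefore a set $B_i$ of arcs, of density at least $\gamma/d_1^2$, on each of which the conditional probability of failure is at least $1/4$. Shrink these sets to a common density $\delta\ge\gamma/d_1^2$. Let $Z$ count the $i$ for which the $i$th arc lies in $B_i$. Then $\mathbf E[Z\mathbf 1_{\rm fail}]\ge t\delta/4$.

For $i<j$, let $f(v)$ be the fraction of arcs entering $v$ that lie in $B_i$, and $g(v)$ the fraction of arcs leaving $v$ that lie in $B_j$. Under the uniform measure, both have mean $\delta$ and squared norm at most $\delta$. So the probability that both $i$ and $j$ are counted is $\langle f,W^{j-i-1}g\rangle\le\delta^2+\lambda^{j-i-1}\delta$. It follows that $\mathbf EZ^2\le(t\delta)^2+3t\delta/(1-\lambda)$. By the Cauchy--Schwarz inequality,
\[
\pi\ge\frac{(t\delta/4)^2}{\mathbf EZ^2}\ge\frac{t\delta}{16\,\big(t\delta+3/(1-\lambda)\big)},
\]
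which proves \eqref{eq:walk}.

\emph{Step 3: return to short equations.} Let $M=100KK'$ and $Q=\{-M,\dots,M\}^K$. Call $g\in\mathbb Z^K$ \emph{small} if $\|g\|_\infty\le K'$. Translation by a small vector changes the uniform law on $Q$ by at most $0.01$ in total variation.

The unknowns of $\Phi'$ are $\phi_v(q)$, for all vertices $v$ and all $q\in\{-3M,\dots,3M\}^K$. Consider a walk from $u$ to $v$ and a subset of its $K'$ equations. The sum of the subset has the form
\begin{equation}\label{eq:sum}
g^TX_u+g'^TX_v=c,\qquad g,g'\text{ small},\quad c\in\{0,1\}.
\end{equation}
For each walk, each subset, and each pair $q,q'\in Q$, the system $\Phi'$ contains the two equations
\begin{align}
\phi_u(q)+\phi_u(q')-\phi_u(q+q')&=0,\label{eq:lin}\\
\phi_u(q+g)-\phi_u(q)+\phi_v(q'+g')-\phi_v(q')&=c.\label{eq:test}
\end{align}
This is a short system with $2d_1^t2^{K'}|Q|^2\mu$ equations.

To bound its error, take an assignment attaining $\err(\Phi)$. Form the corresponding views with $s_v=1$, and put $\phi_v(q)=q^TX_v$. Then \eqref{eq:lin} holds exactly, and \eqref{eq:test} holds to within $K'\err(\Phi)$.

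To bound its gap, take any assignment $\phi$. Call $v$ \emph{good} if \eqref{eq:lin} fails at $v$ for at most a fraction $0.01$ of the pairs $q,q'$. Let $v$ be good and $g$ small, and put $\nabla_g(q)=\phi_v(q+g)-\phi_v(q)$. Each of the sums
\[
\phi_v(q+g)+\phi_v(q')\qquad\text{and}\qquad\phi_v(q)+\phi_v(q'+g)
\]
equals $\phi_v(q+q'+g)$ with probability at least $0.98$. So $\nabla_g(q)=\nabla_g(q')$ with probability at least $0.96$. Hence $\nabla_g$ takes a single value $\psi(g)$ with probability at least $0.96$.

Suppose that $g$, $g'$ and $g+g'$ are small. In the identity $\nabla_{g+g'}(q)=\nabla_g(q+g')+\nabla_{g'}(q)$, all three terms take their likely values with probability at least $0.87$. So $\psi(g+g')=\psi(g)+\psi(g')$. It follows that $\psi(g)=g^TX_v$ for all small $g$, where $X_v=(\psi(e_1),\dots,\psi(e_K))$. This defines a view at each good vertex. At the other vertices put $X_v=0$.

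Let $\pi$ be the failure probability of these views, and let $\zeta$ be the fraction of vertices that are not good. A fraction at least $\pi-2\zeta$ of the walks fail and have two good ends. For such a walk, \eqref{eq:sum} is false for at least half of the subsets, as is seen by pairing subsets that differ in one fixed violated equation. For each such subset, \eqref{eq:test} is false with probability at least $0.92$. The fraction of violated equations of $\Phi'$ is therefore at least
\[
\tfrac12\big(0.01\,\zeta+0.46\max\{\pi-2\zeta,0\}\big)\ \ge\ \frac{\pi}{400}\ \ge\ \frac{c_0}{400}\min\{t\gamma,1\}.
\]
Choosing $t=\lceil800/c_0\rceil$, $\gamma_0=c_0/400$ and $C_1=2d_1^t2^{K'}|Q|^2$ completes the proof.
\end{proof}

\end{document}
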